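\documentclass[a4paper,fleqn]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage{tikz}
\usetikzlibrary{arrows,shapes.geometric}

\newcommand{\peven}{\Diamond}
\newcommand{\podd}{\square}
\newcommand{\opp}{{\bar\alpha}}
\newcommand{\cpre}[3]{\mathsf{cpre}_{#1}(#2,#3)}
\newcommand{\attr}[3]{\mathsf{Attr}_{#1}(#2,#3)}
\newcommand{\safe}[1]{\mathsf{safe}_{#1}(\Game)}

\title{A Short Proof of the Optimality of Safe Sets in Incomplete Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The winner of a vertex in a finite parity game can often be decided before the
game has been explored in full. Laveaux, Wesselink and Willemse characterised
the vertices for which this is possible: a player wins a vertex in all
extensions of the explored game exactly when she wins it inside her \emph{safe}
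set. Here, an extension may add vertices and edges, but gives no new successors
to fully explored vertices. We derive this optimality theorem from one
observation: a player has the same dominions in her safe subgame as in a single,
fixed extension. Beyond the definitions, the proof needs only the determinacy of
parity games. It also covers a case that the original argument misses.
\end{abstract}

\section{Introduction}

In a parity game, two players, $\peven$ (`even') and $\podd$ (`odd'), move a
token along the edges of a finite directed graph. Many questions in verification
come down to finding the winner of one vertex in such a game. The graph is
usually generated step by step from a specification, and one would like to stop
as soon as the unexplored part can no longer affect the answer.

Laveaux, Wesselink and Willemse~\cite{LWW22} model this situation by an
\emph{incomplete parity game}, in which only the vertices marked as incomplete
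may still receive new successors. A vertex is \emph{safe} for player $\alpha$ if
her opponent cannot force the token from there to one of the opponent's own
incomplete vertices. The main theorem of~\cite{LWW22} says that solving the two
safe subgames is optimal: it decides precisely those vertices whose winner is
the same in all extensions.

The original proof has two separate halves. One transfers a winning strategy to
an extension. The other distinguishes cases on the current winner of a vertex
and on its safety, and builds a strategy for the opponent out of an attractor
strategy.

In this paper, we show that the second construction can be dropped. We start in
the extension that is worst for $\alpha$, and observe that all her dominions
there lie inside her safe set. One transfer principle
(Lemma~\ref{lem:transfer}) then moves dominions both out of the safe subgame and
back into it (Lemma~\ref{lem:same}), and the theorem follows at once
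(Theorem~\ref{th:optimality}). This route also handles the vertices that
$\alpha$ currently wins and that are safe for her, but that she can only win by
leaving her safe set. The original proof overlooks these
(Example~\ref{ex:gap}).

\paragraph{Related Work.}
The theorem and the notions in it are from~\cite{LWW22}, which contains the only
earlier proof we know of. The idea of sending incomplete vertices to a fresh
sink is taken from Lemma~2 of that paper, and our Lemma~\ref{lem:transfer}
isolates the standard argument behind its Lemma~1. Resolving missing information
once optimistically and once pessimistically is an older idea; see Bruns and
Godefroid~\cite{BG00} for partial state spaces and Grumberg \emph{et
al.}~\cite{GLLS07} for three-valued games. Likewise, the synthesis tool
Strix~\cite{LMS20} under-approximates a player's winning region by awarding all
unexplored vertices to her opponent. Finally, it is well known from analyses of
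Zielonka's algorithm that a dominion which avoids a set survives the removal of
the opponent's attractor to that set; see, \emph{e.g.},~\cite{Parys19,BDMSW21}.
We reprove this where we need it. Our contribution is to arrange these
ingredients into one cycle of implications, which replaces both halves of the
original proof.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the notation for parity games.
Section~\ref{sec:incomplete} recalls incomplete games and contains the entire
proof. Section~\ref{sec:comparison} compares it with the original one.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of~\cite{LWW22}. In particular, $\alpha$ ranges over the
players $\peven$ and $\podd$, and $\opp$ is the opponent of $\alpha$.

\begin{definition}
A \emph{parity game} $G=(V,E,p,(V_\peven,V_\podd))$ consists of a finite
directed graph $(V,E)$, a priority function $p:V\to\mathbb{N}$, and a partition
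of $V$ into the vertices $V_\peven$ owned by $\peven$ and the vertices $V_\podd$
owned by $\podd$.
\end{definition}
An \emph{$\alpha$-vertex} is a vertex owned by $\alpha$. The set of successors
of $v$ is $vE$, and $v$ is a \emph{sink} if $vE=\emptyset$. The subgame induced
by $U\subseteq V$ is written $G\cap U$. A game $G'$ \emph{contains} $G$ if it
has all vertices and edges of $G$, with the same owners and priorities.

\paragraph{Plays and strategies.}
A \emph{play} is a path that is infinite or ends in a sink. A finite play is
lost by the owner of its last vertex. An infinite play goes to $\peven$ if the
least priority seen infinitely often is even, and to $\podd$ otherwise.

A \emph{strategy} for $\alpha$ assigns a successor of $v$ to each finite path
that ends in an $\alpha$-vertex $v$ which is not a sink. A path is
\emph{consistent} with the strategy if all moves of $\alpha$ on it are the
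assigned ones. Player $\alpha$ \emph{wins} a vertex if she has a strategy for
which she wins all consistent plays from that vertex. No vertex is won by both
players, since their strategies can be played against each other. Partial
strategies, which~\cite{LWW22} allows, make no difference here or below: filling
in the missing moves only removes consistent plays.

\paragraph{Dominions.}
A set $D\subseteq V$ is an \emph{$\alpha$-dominion} if $\alpha$ has a strategy
for which all consistent plays that start in $D$ stay in $D$ and are won by her.
Looking at the first move of these plays, we see that
\begin{equation}\label{eq:closed}
vE\cap D\neq\emptyset \ \text{ for } v\in D\cap V_\alpha,
\qquad
vE\subseteq D \ \text{ for } v\in D\cap V_\opp .
\end{equation}
The only result on games that we import, as does~\cite{LWW22}, is
\emph{determinacy}~\cite{Zielonka98,Kuesters02}: the vertex set of every parity
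game is the disjoint union of an $\peven$-dominion and an $\podd$-dominion.
(Sinks are harmless here: give each a self-loop and a priority that is losing
for its owner.)

\paragraph{Control predecessors and attractors.}
For $Z\subseteq V$, let
\[
\cpre{\alpha}{G}{Z}=\{v\in V_\alpha\mid vE\cap Z\neq\emptyset\}\cup
\{v\in V_\opp\mid \emptyset\neq vE\subseteq Z\}.
\]
The \emph{attractor} $\attr{\alpha}{G}{U}=\mu Z.(U\cup\cpre{\alpha}{G}{Z})$ is
the least set $Z\subseteq V$ that satisfies
$U\cup\cpre{\alpha}{G}{Z}\subseteq Z$.

\section{Incomplete Parity Games}\label{sec:incomplete}

We first recall the notions from~\cite{LWW22} that occur in the theorem.

\begin{definition}\label{def:extension}
An \emph{incomplete parity game} $\Game=(G,I)$ is a parity game $G$ together
with a set $I\subseteq V$ of \emph{incomplete} vertices; the other vertices are
\emph{complete}. We call $\Game'=(G',I')$, with edge relation $E'$, an
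\emph{extension} of $\Game$, written $\Game\sqsubseteq\Game'$, if
\begin{enumerate}[label=(\roman*)]
\item $G'$ contains $G$;
\item $vE'=vE$ for all $v\in V\setminus I$;
\item $I'\cap V\subseteq I$.
\end{enumerate}
\end{definition}
Winners and dominions in $\Game$ are those of $G$, and $\Game\cap U$ stands for
$(G\cap U,I\cap U)$.

\begin{remark}
Condition~(ii) is the requirement that~\cite{LWW22} states in words after its
Definition~3 and uses in its proofs. The formula printed there,
$((V\setminus I)\times V)\cap E'\subseteq E$, should have the vertex set $V'$ of
$G'$ as its second factor. Read literally, it would let a complete $\podd$-sink
acquire an edge to a new $\peven$-sink, and the theorem would already fail for a
game with one vertex.
\end{remark}

\begin{definition}
The \emph{$\alpha$-safe set} of $\Game=(G,I)$ is
$\safe{\alpha}=V\setminus\attr{\opp}{G}{V_\opp\cap I}$.
\end{definition}
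We shall compare the $\alpha$-safe subgame with one particular extension, in
which $\opp$ can win outright from each incomplete vertex that she owns.

\begin{definition}\label{def:completion}
Let $\Game=(G,I)$. The game $G^\opp$ is obtained from $G$ by adding a fresh sink
$z$, owned by $\alpha$ and of priority $0$, and an edge from every vertex of
$V_\opp\cap I$ to $z$. We call $\Game^\opp=(G^\opp,\emptyset)$ the
\emph{completion in favour of $\opp$}.
\end{definition}
All new edges start in $I$, so $\Game\sqsubseteq\Game^\opp$.

\begin{figure}[h]
\centering\scriptsize
\begin{tikzpicture}[->,>=stealth',node distance=2cm,semithick,
  even/.style={draw,inner sep=2pt,diamond},
  odd/.style={draw,inner sep=2pt,regular polygon,regular polygon sides=4}]
\node[even,label=below:$u_0$] (u0) {1};
\node[odd,label=below:$u_1$,right of=u0] (u1) {2};
\node[even,label=below:$u_2$,right of=u1] (u2) {2};
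\node[even,dotted,label=right:$z$,above of=u1,yshift=-22pt] (z) {0};
\path (u0) edge[loop left] (u0)
      (u0) edge (u1)
      (u1) edge (u2)
      (u2) edge[loop right] (u2)
      (u1) edge[dotted] (z);
\end{tikzpicture}
\caption{An incomplete game with $I=\{u_1,u_2\}$. Diamonds belong to $\peven$,
boxes to $\podd$, and the numbers are priorities. The completion $\Game^\podd$
adds the dotted part.}\label{fig:game}
\end{figure}

\begin{example}\label{ex:safe}
In the game $\Game$ of Figure~\ref{fig:game}, player $\peven$ wins all three
vertices. Her safe set is $\{u_0,u_2\}$, and her only non-empty dominion in the
safe subgame is $\{u_2\}$. This is also her only non-empty dominion in
$\Game^\podd$.\qed
\end{example}

To show that this agreement holds in general, we need a way to move dominions
between games. It suffices that $\alpha$ keeps her moves inside the dominion and
that the moves of her opponent do not change.

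\begin{lemma}\label{lem:transfer}
Let $D$ be an $\alpha$-dominion in a parity game $H$. Let $H'$ be a parity game
that contains $H\cap D$, and in which the $\opp$-vertices of $D$ have the same
successors as in $H$. Then $D$ is an $\alpha$-dominion in $H'$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a strategy witnessing that $D$ is an $\alpha$-dominion in $H$.
Consider a play of $H'$ from $D$ in which $\alpha$ follows $\sigma$ whenever she
can. As long as the path played is a path of $H$ consistent with $\sigma$, it
lies in $D$. At an $\alpha$-vertex, $\sigma$ then selects an edge of $H\cap D$,
which is present in $H'$. At an $\opp$-vertex, the available moves, if any, are
exactly those of $H$. So the whole play is a play of $H$ consistent with
$\sigma$. It therefore stays in $D$ and is won by $\alpha$.\qed
\end{proof}

\begin{lemma}\label{lem:same}
Let $\Game=(G,I)$ be an incomplete parity game. For every set $D$, the following
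are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $D$ is an $\alpha$-dominion in $\Game\cap\safe{\alpha}$;
\item $D$ is an $\alpha$-dominion in every extension of $\Game$;
\item $D$ is an $\alpha$-dominion in $\Game^\opp$;
\item $D$ is an $\alpha$-dominion in $\Game$ that is disjoint from
      $V_\opp\cap I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X=V_\opp\cap I$ and $S=\safe{\alpha}=V\setminus\attr{\opp}{G}{X}$. An
$\opp$-vertex outside this attractor is complete and has no successor in the
attractor. Hence:
\begin{itemize}
\item[$(*)$] each $\opp$-vertex of $S$ has the same successors in $G\cap S$, in
$G$, and in every extension of $\Game$.
\end{itemize}
We prove the implications in a cycle.
\begin{itemize}
\item \emph{ad} (a)$\Rightarrow$(b). Every extension contains $G\cap D$, so
Lemma~\ref{lem:transfer} applies by~$(*)$.

\item \emph{ad} (b)$\Rightarrow$(c). The game $\Game^\opp$ is an extension of
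$\Game$.

\item \emph{ad} (c)$\Rightarrow$(d). Player $\alpha$ loses $z$, so $z\notin D$,
and then $D\cap X=\emptyset$ by~\eqref{eq:closed}. All vertices of $D$ thus have
the same successors in $G$ as in $G^\opp$, and Lemma~\ref{lem:transfer} applies.

\item \emph{ad} (d)$\Rightarrow$(a). Let $Z=V\setminus D$. We have
$X\subseteq Z$ by assumption, and $\cpre{\opp}{G}{Z}\subseteq Z$
by~\eqref{eq:closed}. The attractor is the least set with these two properties,
so $D\subseteq S$. Hence $G\cap S$ contains $G\cap D$, and
Lemma~\ref{lem:transfer} applies by~$(*)$.\qed
\end{itemize}
\end{proof}

We can now prove Theorem~1 of~\cite{LWW22}. The last sentence of the statement
is a small addition that the proof provides.

\begin{theorem}\label{th:optimality}
Let $\Game$ be an incomplete parity game with vertex set $V$. For each player
$\alpha$, let $W_\alpha$ be the union of the $\alpha$-dominions of
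$\Game\cap\safe{\alpha}$, and put $W_?=V\setminus(W_\peven\cup W_\podd)$. Then a
vertex $v\in V$ belongs to $W_?$ if and only if $v$ is won by $\peven$ in some
extension of $\Game$ (Definition~\ref{def:extension}) and by $\podd$ in another.
The two completions $\Game^\peven$ and $\Game^\podd$ serve as these extensions
for all $v\in W_?$.
\end{theorem}
\begin{proof}
If $v\in W_\alpha$, then by (a)$\Rightarrow$(b) of Lemma~\ref{lem:same}, player
$\alpha$ wins $v$ in every extension, so $\opp$ wins it in none. If
$v\notin W_\alpha$, then by (c)$\Rightarrow$(a), no $\alpha$-dominion of
$\Game^\opp$ contains $v$, so by determinacy $\opp$ wins $v$ in $\Game^\opp$.
For $v\in W_?$, the latter applies to both choices of $\alpha$.\qed
\end{proof}

\section{Comparison with the Original Proof}\label{sec:comparison}

The two proofs differ in how they treat a vertex $v\in W_?$. The proof
in~\cite{LWW22} takes the player $\alpha$ who wins $v$ in $G$ and argues that
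$v$ cannot be $\alpha$-safe. It then applies its Lemma~2, which extends an
attractor strategy of $\opp$ to a strategy that wins the unsafe vertices in a
suitable extension. The first of these steps relies on the claim that an
$\alpha$-safe vertex won by $\alpha$ in $G$ is also won by her in the safe
subgame. This claim is false: although $\opp$ cannot leave the safe set,
$\alpha$ may have to leave it in order to win.

\begin{example}\label{ex:gap}
For the game of Example~\ref{ex:safe} we have $W_\peven=\{u_2\}$ and
$\safe{\podd}=\emptyset$, so $W_?=\{u_0,u_1\}$. Thus $u_0$ lies in $W_?$, even
though it is won by $\peven$ in $G$ and is $\peven$-safe. Player $\podd$ does
win $u_0$ in $\Game^\podd$, but she cannot force the token to $z$. She wins
because the only way for $\peven$ to avoid $u_1$ is to loop on an odd
priority.\qed
\end{example}

Attractor strategies alone therefore do not prove the theorem, and the original
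route needs a further case for such vertices. In Section~\ref{sec:incomplete}
these cases do not arise. We never ask who wins $v$ in $G$ or whether $v$ is
safe, and we construct no strategy for $\opp$. Of the attractor we use only its
definition, and not the fact that a player can force play into its target.

The auxiliary results that precede the theorem in~\cite{LWW22} are recovered
along the way. Its Lemma~1 is our implication (a)$\Rightarrow$(b), and its
Corollary~1 follows from (b)$\Rightarrow$(a). Its Lemma~2 follows because $\opp$
wins all of $V\setminus W_\alpha\supseteq V\setminus\safe{\alpha}$ in
$\Game^\opp$.

Both proofs use determinacy, and this cannot be avoided: for $I=\emptyset$, the
theorem says that every vertex of $G$ has a winner. We use it once, to pass from
`not won by $\alpha$' to `won by $\opp$'. Lemmas~\ref{lem:transfer}
and~\ref{lem:same} do not depend on it.

\section{Conclusion}

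We have derived the optimality of safe sets from the fact that a player has the
same dominions in her safe subgame as in the completion that favours her
opponent. The proof also gives a criterion for on-the-fly solving that needs no
attractor computation: an $\alpha$-dominion of the explored game, however it was
found, remains one in all extensions if and only if it contains no incomplete
vertex of $\opp$.

\end{document}
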